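# List Detection at the High-SNR Shannon Limit in MIMO-FMCW Radar: Every Well-Spread Support, Every Bounded Noise and Almost All Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multiple-input multiple-output (MIMO) frequency-modulated continuous wave (FMCW) radar with $P$ chirps, $N_T$ transmitters and $N_R$ receivers collects $M=PN_TN_R$ samples per range bin. For random chirps and arrays, the known uniform guarantee needs both $P$ and $N_TN_R$ to be quadratic in the number $K$ of targets. In this paper, we prove a worst-case detection theorem for matrices with flat sidelobe energy. Consider $G$ grid cells, large $K$, and a large integrated signal-to-noise ratio (SNR) $s$ that is at least a fixed power of $G/K$. Let $M=O(K)$ exceed $K+K\log(G/K)/\log s$ by any fixed factor. Then one detector lists at most $\lceil KM/(M-K)\rceil$ cells containing all but an arbitrarily small fraction of the targets. This holds simultaneously for every allowed support, every noise vector of energy at most $M/s$, and all amplitude vectors of mean power at most one outside a support-dependent set of relative volume $s^{-cK}$. If the coherence is at most $M^{-1/2}$, all supports are allowed. For the random radar with polylogarithmically large $P,N_T,N_R$, with high probability, all supports that overload no Doppler or angular bin are allowed. The sample count is asymptotically sharp when $\log s\asymp\log(G/K)$ and almost all supports are allowed. The detector uses exhaustive search.

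**Index Terms**—FMCW radar, MIMO radar, sparse linear arrays, support recovery, information-theoretic limits.

## I. Introduction

Sparse arrays and sparse chirp schedules let a radar keep the resolution of a large aperture and a long processing interval with little hardware. Rai, Singh and Chattopadhyay [1] combined the two in a MIMO-FMCW radar. Their analysis suggests that the number of targets it can handle is governed by the product $M=PN_TN_R$. They also point out that the quantity of interest is the support of the scene, rather than its amplitudes. This raises a basic question: how many targets can these $M$ samples locate when the target positions and the interference are unfavorable?

The usual tools do not answer this question. The radar is described by only $P+N_T+N_R$ random numbers, far too few for a union bound over $\binom GK$ supports when $K$ is proportional to $M$. Moreover, its measurement matrix has null vectors with only $P+1$ nonzero entries, so the restricted isometry property (RIP) fails at that sparsity. In this work, we find the sharp high-SNR answer for list detection, after excluding a super-exponentially small set of amplitudes.

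### A. Prior Arts

For random MIMO arrays, Rossi, Haimovich and Eldar [2] gave a coherence-based uniform guarantee that is quadratic in $K$. Building on [3], they also gave a non-uniform guarantee of order $K\log^2G$. The Doppler-angle counterparts are [1, Theorems 2 and 4]; see also Remark 1 below. Explicit RIP matrices now reach $K=M^{2/3-o(1)}$ [4]. Randomly selected Fourier rows satisfy the RIP with order $K\log(G/K)\log K$ samples [5], but a virtual array is not such a selection.

Incoherent matrices handle $K$ of order $M/\log G$ if the support is random [6], [7], or if the support is fixed and the signs are random [8]. Linear sparsity is known for random supports when a fixed fraction of the rows of a bounded unitary matrix is selected at random [9].

At high SNR, information theory permits fewer samples than $K\log(G/K)$. For real i.i.d. Gaussian matrices and binary signals, Reeves, Xu and Zadik [10] established the threshold $2K\log(G/K)/\log(1+\mathrm{SNR})$. Wu and Verdú [11] related the weak-noise limit to the information dimension, and [12] analyzed free random matrices by the replica method. These works concern random matrices, signals and noise. We know of no published result that attains this limit for a fixed incoherent matrix, or for the matrix of [1], with adversarial supports and noise.

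Our proof borrows several ideas. The matrices $\mathbf d_i\mathbf d_i^H$ formed from the columns are much less coherent than the columns themselves, which Pal and Vaidyanathan [13] exploit when the covariance is available. We use this gain with one snapshot, through integration by parts in the spirit of Stein kernels [15]. Controlling overlaps of thin neighborhoods of subspaces by heat flow goes back to Bennett, Carbery and Tao [14].

### B. Our contributions

**1) Worst-case detection:** We introduce a flatness condition on sidelobe energy over a family $\mathcal S$ of supports. For large $K$, large and polynomially high SNR, and $M=O(K)$, we show that any fixed factor more than $K+\log|\mathcal S|/\log s$ samples suffices to list almost all targets (Theorems 2 and 3). The support and the bounded noise are arbitrary. Only a fraction $s^{-cK}$ of the amplitude vectors is excluded. The matrix need not be a tight frame, and its submatrices may be singular.

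**2) Flatness of the radar:** If $P,N_T,N_R\ge\log^{30}G$ and $M=O(K)$, the matrix of [1] is flat on all well-spread supports with high probability (Theorem 1). Every matrix of coherence at most $M^{-1/2}$ is flat on all supports.

**3) Sharpness:** We prove a matching converse for flat matrices when $\log s\asymp\log(G/K)$ and $\mathcal S$ contains almost all supports (Theorem 4). At a fixed per-sample SNR with $G=K^{\gamma+o(1)}$, the threshold becomes $PN_TN_R\sim\gamma K$, with no logarithmic factor (Proposition 5).

The next section gives the system model, and Section III describes the detector. Section IV states the guarantees, and Section V concludes. The proofs are in the appendices.

Throughout, logarithms are natural, $e(t)=\exp(j2\pi t)$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The submatrix with columns in $S$ is $\mathbf D_S$, the orthogonal projector onto its range is $\boldsymbol\Pi_S$, and $\mathbf R_S=\mathbf D_S\mathbf D_S^H$. We write $\mathrm{Ent}$, $h$ and $\mathrm{KL}$ for entropy, differential entropy and relative entropy.

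## II. System Model

Consider one range bin of the radar in [1], with the distributions and grid spacings of [1, Proposition 5]. The normalized antenna positions $\alpha_1,\dots,\alpha_{N_T}$ and $\beta_1,\dots,\beta_{N_R}$ are i.i.d. uniform on $[-1/2,1/2]$. Independently, the chirp indices $\zeta_1,\dots,\zeta_P$ are drawn without replacement from $\{0,\dots,G_D-1\}$. There are $G=G_DG_\theta$ cells $i=(i_D,i_\theta)$, with $0\le i_D<G_D$ and $0\le i_\theta<G_\theta$. The measurement matrix $\mathbf D$ has unit-norm columns

$$[\mathbf d_i]_{p,n,m}=M^{-1/2}\,e\big(\zeta_pi_D/G_D+(\alpha_n+\beta_m)i_\theta\big).\tag{1}$$

The case $P=G_D=1$ is the *angle-only* radar of [2].

A scene consists of a support $S$ of $K$ cells and an amplitude vector $\mathbf a$ in the ball $\mathbb B=\{\mathbf a\in\mathbb C^K:\|\mathbf a\|^2\le K\}$. We observe

$$\mathbf y=\mathbf D_S\mathbf a+\mathbf w,\qquad\|\mathbf w\|\le\sigma,\qquad s\doteq M/\sigma^2.\tag{2}$$

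Before the columns are normalized, $\sigma^2$ bounds the average noise power per sample. Thus $s$ is the SNR of a unit target after coherent integration. The noise may depend on the scene. We write $\mathrm{vol}$ for Lebesgue measure normalized so that $\mathrm{vol}(\mathbb B)=1$.

**Well-spread supports:** A support is *well-spread* if it has at most $P/\log^3G$ cells in each angular bin and at most $N_TN_R/\log^3G$ cells in each Doppler bin. In the angle-only case, every support counts as well-spread.

*Remark 1 (Need for a load restriction).* The columns in one angular bin span at most $P$ complex dimensions. If more than $2P$ targets share the bin, their echoes $a_i\mathbf d_i$ are linearly dependent over $\mathbb R$. The $l_1$ norm is locally affine along this dependence, so the scene is not the unique $l_1$ minimizer, however many antennas are used. Hence [1, Theorem 4] also needs a restriction of this kind.

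## III. Sparse target recovery

The following detector applies to any matrix with unit-norm columns. It is specified by a family $\mathcal S$ of $K$-element supports, exceptional sets $\mathcal X_S\subset\mathbb B$, and a tolerance $\tau$. The exceptional sets are fixed in advance by the linear program in Appendix B-C.

**1) Consistent supports:** Find the family $\mathcal C$ of all $S\in\mathcal S$ for which $\|\mathbf y-\mathbf D_S\mathbf a\|\le\sigma$ for some $\mathbf a\in\mathbb B\setminus\mathcal X_S$. If $\mathcal C$ is empty, return the empty list.

**2) Subspace test:** Take the first $S_0\in\mathcal C$ in a fixed order. As in MUSIC [16], set $T=\{i:\|(\mathbf I-\boldsymbol\Pi_{S_0})\mathbf d_i\|^2\le\tau\}$.

**3) Target list:** Start with $U=\emptyset$. While some $S\in\mathcal C$ has $|(S\cap T)\setminus U|>\tau K$, add $S\cap T$ to $U$ for the first such $S$. Return $U$, truncated if necessary to $\lceil KM/(M-K)\rceil$ cells, as $\hat S(\mathbf y)$.

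## IV. Recovery guarantees

Coherence measures the peak sidelobe. We instead use the sidelobe energy between parts of two supports. A matrix $\mathbf D\in\mathbb C^{M\times G}$ with unit-norm columns is **$\eta$-flat on $\mathcal S$** if, whenever $T\subset S\in\mathcal S$ and $T'\subset S'\in\mathcal S$,

$$\sum_{i\in T,\ k\in T',\ i\ne k}\big(M|\mathbf d_i^H\mathbf d_k|^2-1\big)\le\eta K^2.\tag{3}$$

Coherence at most $M^{-1/2}$ gives (3) with $\eta=0$ for all supports. This covers equiangular tight frames and unions of mutually unbiased bases. The radar matrix has much larger coherence, but it is still flat.

**Theorem 1 (Flatness of the measurement matrix).** *Fix $\kappa\ge1$. Let $M\le\kappa K$ and $P,N_T,N_R\ge\log^{30}G$, omitting the condition on $P$ in the angle-only case. With probability $1-O(1/G)$, the matrix (1) is $O(1/\log G)$-flat on the well-spread supports. The implied constants depend only on $\kappa$.*

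*Proof:* See Appendix A.

### A. Worst-case recovery

Given $\kappa\ge1$, $0<\epsilon<1$ and $c>0$, consider the following deterministic conditions.

**C1.** $\mathbf D$ is $c$-flat on a nonempty family $\mathcal S$, $\;K\ge1/c$, and $s\ge\max\{1/c,(G/K)^{1/\kappa}\}$.

**C2.** The number of samples satisfies

$$\frac1{1-\epsilon}\Big(K+\frac{\log|\mathcal S|}{\log s}\Big)\le M\le\kappa K.\tag{4}$$

We first show that, outside small exceptional sets, scenes that noise can confuse span nearly the same subspace.

**Theorem 2 (Separation of scenes).** *For all $\kappa\ge1$ and $\epsilon,\tau\in(0,1)$ there is $c>0$ with the following property. Under C1 and C2, there are Borel sets $\mathcal X_S\subset\mathbb B$ with $\mathrm{vol}(\mathcal X_S)\le s^{-cK}$ such that, for all $S,S'\in\mathcal S$, $\mathbf a\in\mathbb B\setminus\mathcal X_S$ and $\mathbf a'\in\mathbb B\setminus\mathcal X_{S'}$,*

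$$\|\mathbf D_S\mathbf a-\mathbf D_{S'}\mathbf a'\|\le2\sigma\quad\Longrightarrow\quad\sum_{i\in S}\|(\mathbf I-\boldsymbol\Pi_{S'})\mathbf d_i\|^2\le\tau^2K.$$

*Proof:* See Appendix B.

This yields the main result.

**Theorem 3 (Worst-case detection guarantee).** *For all $\kappa\ge1$ and $\epsilon,\delta\in(0,1)$ there is $c>0$ with the following property. Under C1 and C2, there are sets $\mathcal X_S$ with $\mathrm{vol}(\mathcal X_S)\le s^{-cK}$ for which the detector of Section III, with $\tau=\delta\epsilon^2/11$, satisfies*

$$|\hat S(\mathbf y)|\le\Big\lceil\frac{KM}{M-K}\Big\rceil,\qquad|S\setminus\hat S(\mathbf y)|\le\delta K$$

*simultaneously for every $S\in\mathcal S$, every $\mathbf a\in\mathbb B\setminus\mathcal X_S$ and every $\|\mathbf w\|\le\sigma$ in (2).*

*Proof:* See Appendix C.

Since $\log|\mathcal S|\le K\log(eG/K)$, the required number of samples is asymptotically at most

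$$M^\star=K+\frac{K\log(G/K)}{\log s}.$$

Each sample carries about $\log s$ nats. The first term pays for the amplitudes, and the second for the positions.

*Remark 2 (Fluctuating targets).* Let $\mathbf a$ have any density bounded by $s^{cK/2}$ with respect to $\mathrm{vol}$. For every allowed support, the guarantee then fails with probability at most $s^{-cK/2}$, even if the noise is chosen after $\mathbf a$. The amplitudes may be dependent, and the detector need not know their law. Amplitudes of exactly unit modulus, as simulated in [1], have no such density and are not covered.

*Remark 3 (List size).* The list exceeds $K$ by about $K^2/(M-K)$ cells. For flat matrices, an excess of order $K^2/M$ can be necessary.

To see this, let $M=n^2$ and $\mathbf D=[\mathbf I,\mathbf F]$, with $\mathbf F$ the unitary DFT matrix. Fix an integer $b\ge2$ dividing $n$. Let $T$ consist of the spikes and tones whose indices are multiples of $b$. Let $X$ and $X'$ be, respectively, its spikes and its tones of index below $M/b$. Shifted and modulated Dirac combs [17] give $M/b^2$ orthogonal null vectors of norm $\sqrt2$ supported on $T$. Their restrictions to $X$, and to $X'$, each form $b^{-1/2}$ times a unitary matrix.

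Thus $S=T\setminus X$ and $S'=T\setminus X'$ have size $K=2M/b-M/b^2$, and $\mathbf D_S\mathbf a=\mathbf D_{S'}\mathbf L\mathbf a$ for a linear bijection $\mathbf L$. Both $\mathbf L$ and its inverse have norm at most $1+\sqrt{2b}$, so volumes change by at most $e^{O(K)}$. For large $s$, some observation therefore arises from non-exceptional amplitudes on both supports. Its list needs at least $|T|-2\delta K\ge K+K^2/(4M)-2\delta K$ cells.

### B. Necessary number of measurements

The count $M^\star$ cannot be reduced, even if half of the amplitude vectors are excluded.

**Theorem 4 (Converse).** *Let $K\to\infty$, $M=O(K)$ and $\log s\asymp\log(G/K)\to\infty$. Let $\mathbf D$ be $o(1)$-flat on a family $\mathcal S$ containing a fraction $1-o(1)$ of all $K$-element supports, and fix $0<\delta<1$. Suppose a detector with lists of size $O(K)$ misses at most $\delta K$ targets for all $S\in\mathcal S$, all $\|\mathbf w\|\le\sigma$ and all $\mathbf a\in\mathbb B\setminus\mathcal X_S$, where $\mathrm{vol}(\mathcal X_S)\le1/2$. Then*

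$$M\ge K+(1-\delta-o(1))\frac{K\log(G/K)}{\log s}.$$

*Proof:* See Appendix D.

### C. Practical example

In the SNR convention of [1], the noise power per sample is fixed as the radar grows.

**Proposition 5.** *Fix $\sigma>0$, $\gamma>1$ and $\epsilon,\delta\in(0,1)$. Consider the radar of Theorem 1 with $K\to\infty$, $M\asymp K$ and $G=K^{\gamma+o(1)}$. The following hold with probability $1-O(1/G)$.*

**1)** *If $PN_TN_R\ge(1+\epsilon)\gamma K$, the conclusion of Theorem 3 holds on all well-spread supports.*

**2)** *Suppose $G_D\ge P\log^4G$ and $G_\theta\ge N_TN_R\log^4G$, or that the radar is angle-only. If $PN_TN_R\le(1-\epsilon)\gamma K$ and $\delta<\epsilon$, no detector meets the requirements of Theorem 4 on the well-spread supports.*

*Proof:* See Appendix E.

In the angle-only case, slightly more than $\sqrt{\gamma K}$ transmitters and as many receivers therefore give the guarantee of Theorem 3 for every support.

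A deterministic example is the Alltop delay-Doppler radar [18], where $M\ge5$ is prime, $G=M^2$, and the coherence is $M^{-1/2}$. For fixed $\sigma$ and large $M$, Theorem 3 covers every support of $\lfloor(1/2-\epsilon)M\rfloor$ targets, for any fixed $0<\epsilon<1/2$. It lists at most $M$ of the $M^2$ cells. By Theorem 4, the constant $1/2$ is sharp as $\delta\to0$.

## V. Summary

At polynomially high SNR, flat sidelobe energy suffices for list detection at the Shannon limit, against every allowed support and every bounded noise, outside a super-exponentially small set of amplitudes. The random MIMO-FMCW radar has this property on well-spread scenes. On such scenes, chirps and antennas can be exchanged at a fixed product without changing the first-order threshold.

The results are asymptotic and on-grid, and they assume that $K$ and $\sigma$ are known. The constant $c$ is not explicit, and the logarithmic exponents are not optimized. We do not obtain an efficient detector, exact support recovery, or a guarantee for all amplitudes.

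## Appendix A: Proof of Theorem 1

We use Bousquet's inequality [19]. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ be i.i.d. centered vectors with $\|\boldsymbol\xi_n\|\le R$ and $\sum_n\mathbb E|\mathbf z^H\boldsymbol\xi_n|^2\le V$ for all unit $\mathbf z$. Then $Z=\|\sum_n\boldsymbol\xi_n\|$ satisfies

$$\mathbb P\Big(Z>\mathbb EZ+\sqrt{2x(V+2R\,\mathbb EZ)}+Rx/3\Big)\le e^{-x}.\tag{5}$$

Also, sampling without replacement does not increase the expectation of a convex function of the sum [20, Theorem 4], including for vectors [21].

Write $L=\log G$, $B=12L$ and $r=\lceil L^5\rceil$. Define $\Gamma_T(t)=|\sum_ne(\alpha_nt)|^2/N_T$, and define $\Gamma_R$ and $\Gamma_P$ likewise from $\beta_m$ and $\zeta_p/G_D$. Then

$$M|\mathbf d_i^H\mathbf d_k|^2=\Gamma_P(i_D-k_D)\,\Gamma_T(i_\theta-k_\theta)\,\Gamma_R(i_\theta-k_\theta).$$

By Hoeffding's inequality, each factor exceeds $B$ at a given nonzero lag with probability at most $4G^{-3}$. We exclude all these events.

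Distinct cells sharing a bin then contribute at most $KM(B+B^2)/L^3=O(K^2/L)$ to (3). Let $\Gamma(i,k)$ equal $M|\mathbf d_i^H\mathbf d_k|^2$ when $i$ and $k$ share no bin, and zero otherwise. Thus $0\le\Gamma\le B^3$. Since (3) has at least $|T||T'|-K$ terms, it remains to prove

$$\sum_{T\times T'}\Gamma\le|T||T'|+O(K^2/L).\tag{6}$$

We use Maurey's idea of testing a large set on a small sample. Call $(i_1,\dots,i_r,k_1,\dots,k_r)$ *generic* if its $r^2$ angular lags are nonzero and distinct, and its $r^2$ Doppler lags are nonzero and distinct modulo $G_D$.

Fix a generic tuple with angular lags $t_{ab}$, and weights $0\le w_{ab}\le B^2$. The vectors

$$\boldsymbol\xi_n=\big(\sqrt{w_{ab}}\,e(\alpha_nt_{ab})\big)_{a,b}\big/\big(r\sqrt{N_T}\big)$$

are centered. By orthogonality of distinct lags, they satisfy the hypotheses of (5) with $R=B/\sqrt{N_T}$ and $V=B^2/r^2$. Moreover, $\mathbb EZ^2=r^{-2}\sum w_{ab}$. Taking $x=4rL$ gives, except with probability $G^{-4r}$,

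$$\Big(r^{-2}\sum w_{ab}\Gamma_T(t_{ab})\Big)^{1/2}\le\Big(r^{-2}\sum w_{ab}\Big)^{1/2}+O(1/L).\tag{7}$$

The same holds for $\Gamma_R$. For $\Gamma_P$, let $z_0$ be the right side of (7). With replacement, and hence also without, $\mathbb E(Z-z_0)_+\le B\sqrt P\,G^{-4r}$. Markov's inequality then gives (7), with an extra $1/L$, except with probability $G^{-3r}$.

Apply (7) to the three independent factors in turn. As weights, use the product of the remaining factors, each truncated at $B$. A union bound over at most $G^{2r}$ tuples shows that every generic tuple satisfies $r^{-2}\sum\Gamma(i_a,k_b)\le1+O(1/L)$, with the stated probability.

If $\min(|T|,|T'|)\le K/L^4$, then (6) follows from $\Gamma\le B^3$. Otherwise, draw the $i_a$ from $T$ and the $k_b$ from $T'$, independently and uniformly. Each draw falls in a given bin with probability $O(L^{-29})$. Every failure of genericity prescribes the bin of one draw in terms of the others. So the tuple is non-generic with probability $O(r^4L^{-29})=O(L^{-9})$. Taking expectations, the average of $\Gamma$ on $T\times T'$ is at most $1+O(1/L)+O(B^3L^{-9})$, which proves (6).

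In the angle-only case, omit $\Gamma_P$ and all Doppler conditions. Each draw then takes a given value with probability at most $L^4/K$, and the same proof applies. ∎

## Appendix B: Proof of Theorem 2

Section B-A collects preliminary facts. Section B-B shows that a slightly blurred echo determines the span of its support. Section B-C converts this average statement into a worst-case one.

### A. Preliminaries

**Lemma 1.** *Let $\mathbf D$ be $\eta$-flat on $\mathcal S$. Let $q_i=\mathbb P(i\in S)$ for some random $S\in\mathcal S$, and let $0\le t_i\le bq_i$. Then $\mathbf N(\mathbf t)=\sum_it_i(\mathbf d_i\mathbf d_i^H-\mathbf I/M)$ is traceless and*

$$\|\mathbf N(\mathbf t)\|_F^2\le\sum_it_i^2+\eta b^2K^2/M.$$

*If $K\le M$ and $\eta\le1$, then also $\|\mathbf R_S\|_F^2\le3K$ for every $S\in\mathcal S$.*

*Proof:* We have $\|\mathbf N(\mathbf t)\|_F^2=\sum_{i,k}t_it_k(|\mathbf d_i^H\mathbf d_k|^2-1/M)$. Draw $S$, and keep each $i\in S$ with probability $t_i/(bq_i)$. Averaging (3) over two independent sets drawn in this way bounds the off-diagonal terms. For the last claim, use $\|\mathbf R_S\|_F^2=\|\mathbf N(\mathbf 1_S)\|_F^2+K^2/M$. ∎

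Let $\mathbf u$ be a bounded random vector. Let $\mathbf n_v\sim\mathcal{CN}(\mathbf 0,v\mathbf I)$ be an independent Brownian motion, and put $\mathbf x_v=\mathbf u+\mathbf n_v$. Its density $p_v$ satisfies $\partial_vp=\Delta p$, where $\Delta=\sum_k\partial^2/\partial x_k\partial x_k^*$. The score of a density $f$ is $\boldsymbol\rho^f=-\partial\log f/\partial\mathbf x^*$, and we write $\boldsymbol\rho$ for the score of $p_v$. Differentiating the Gaussian kernel gives

$$\boldsymbol\rho=\frac{\mathbb E[\mathbf n_v|\mathbf x_v]}v,\qquad\mathbf H\doteq\frac{\partial\boldsymbol\rho}{\partial\mathbf x}=\frac{\mathbf I-\mathbf V}v,\qquad\mathbf V\doteq\frac{\mathrm{Cov}(\mathbf u|\mathbf x_v)}v.$$

All densities below have Gaussian tails and log-derivatives of polynomial growth. Hence the vector fields $\mathbf F$ that we use satisfy

$$\mathbb E_f\sum_k\partial F_k/\partial x_k=\mathbb E_f[(\boldsymbol\rho^f)^H\mathbf F].\tag{8}$$

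We need de Bruijn's identity and its relative form, for two densities $f_v,\tilde f_v$ that both solve the heat equation [22], [23]:

$$\frac d{dv}h(\mathbf x_v)=\mathbb E\,\mathrm{tr}\,\mathbf H,\qquad\frac d{dv}\mathrm{KL}(f_v\|\tilde f_v)=-\mathbb E_f\|\boldsymbol\rho^f-\boldsymbol\rho^{\tilde f}\|^2.\tag{9}$$

The formula for the derivative of the minimum mean-square error [24] gives $\frac d{dv}(v\,\mathbb E\,\mathrm{tr}\mathbf V)\ge\mathbb E\|\mathbf V\|_F^2$. The omitted term comes from the pseudo-covariance and is nonnegative. Since $0\le\mathbb E\,\mathrm{tr}\mathbf V\le M$, on every interval we have

$$\int\mathbb E\big[\|\mathbf V\|_F^2-\mathrm{tr}\mathbf V\big]\frac{dv}v\le M.\tag{10}$$

### B. Recovering the span

Fix $\kappa$ and $\epsilon$, and consider a sequence of instances satisfying C1 and C2 with $c\to0$. Put $\Lambda=\log s$ and $\ell=\log(eG/K)$. Then $M\asymp K\to\infty$, $\Lambda\to\infty$ and $\ell=O(\Lambda)$.

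Let $(S,\mathbf a,\mathbf u)$ be any random triple in $\mathcal S\times\mathbb B\times\mathbb C^M$, independent of the Brownian motion, such that

$$\|\mathbf u-\mathbf D_S\mathbf a\|\le2\sigma,\qquad\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf a|S}\|\mathrm{vol})=o(K\Lambda).\tag{11}$$

Let $\boldsymbol\rho_S$ be the score of $\mathbf x_v$ given $S$. Define $\boldsymbol\Sigma_S=v\mathbf I+\mathbf R_S$ and $\mathbf Q_S=\mathbf R_S\boldsymbol\Sigma_S^{-1}$, so that $\mathbf 0\preceq\mathbf Q_S\preceq\boldsymbol\Pi_S$. We first show that, given $S$, the density is smooth along the columns in $S$ at most noise levels.

**Lemma 2.** *Uniformly in $1/s\le v\le1$,*

$$\mathbb E\,\mathbf x_v^H\boldsymbol\Sigma_S^{-1}\mathbf x_v=O(M),\qquad h(\mathbf x_v|S)=\mathbb E\log\det\boldsymbol\Sigma_S+o(K\Lambda).\tag{12}$$

*Moreover,*

$$\int_{1/s}^1\mathbb E\,\boldsymbol\rho_S^H\mathbf Q_S\boldsymbol\rho_S\,dv=o(K\Lambda),\qquad\int_{1/s}^1\mathbb E\,\boldsymbol\rho_S^H\mathbf R_S\boldsymbol\rho_S\,dv=o(K\Lambda).\tag{13}$$

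*Proof:* Split $\mathbf x_v=\mathbf D_S\mathbf a+(\mathbf u-\mathbf D_S\mathbf a)+\mathbf n_v$. The expected quadratic forms of the three parts under $\boldsymbol\Sigma_S^{-1}$ are at most $K$, $4M$ and $M$. This gives the first claim.

The density of $\mathrm{vol}$ is $K!/(\pi K)^K$. On $\mathbb B$, this is at most $e^K$ times the density of $\mathcal{CN}(\mathbf 0,\mathbf I)$. The chain rule and convexity of relative entropy therefore give

$$\mathbb E\,\mathrm{KL}\big(\mathbb P_{\mathbf x_v|S}\,\|\,\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_S)\big)\le o(K\Lambda)+K+4\sigma^2/v=o(K\Lambda).$$

Expanding the left side proves the second claim. By (9), we also obtain $\int_{1/s}^1\mathbb E\|\boldsymbol\rho_S-\boldsymbol\Sigma_S^{-1}\mathbf x_v\|^2dv=o(K\Lambda)$.

For $\lambda>0$, both $\lambda^2/(\lambda+v)^3$ and $\lambda v/(\lambda+v)^3$ integrate to $1/2$ over $v>0$. Hence the three parts of $\mathbf x_v$, taken separately, contribute at most $K/2$, $4M$ and $K/2$ to $\int_{1/s}^1\mathbb E\|\mathbf Q_S^{1/2}\boldsymbol\Sigma_S^{-1}\mathbf x_v\|^2dv$. The first bound in (13) follows by the triangle inequality.

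Finally, let $(\lambda_k,\mathbf e_k)$ be the nonzero eigenpairs of $\mathbf R_S$, and put

$$f_k=\frac{\lambda_k}{\lambda_k+v}\,v\,\mathbb E\big[|\mathbf e_k^H\boldsymbol\rho_S|^2\,\big|\,S\big].$$

Since $\boldsymbol\rho_S=\mathbb E[\mathbf n_v|\mathbf x_v,S]/v$, we have $0\le f_k\le1$. Lemma 1 gives $\sum_k(\lambda_k+v)^2\le8K$. Therefore

$$v\,\mathbb E\,\boldsymbol\rho_S^H\mathbf R_S\boldsymbol\rho_S=\mathbb E\sum_k(\lambda_k+v)f_k\le\big(8Kv\,\mathbb E\,\boldsymbol\rho_S^H\mathbf Q_S\boldsymbol\rho_S\big)^{1/2}.$$

Integrate against $dv/v$ and apply the Cauchy–Schwarz inequality. ∎

The next lemma is the main step. Intuitively, if many cells remain plausible, the density is smooth along all their columns. By flatness, it is then smooth in almost every direction, which requires more entropy than (4) allows.

**Lemma 3.** *At $v_0=s^{-1+\epsilon/2}$, we have $\mathrm{Ent}(S|\mathbf x_{v_0})=o(K\Lambda)$.*

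*Proof:* Discard cells with $\mathbb P(i\in S)=0$, and put $q_i=\mathbb P(i\in S|\mathbf x_v)$, so that $\sum_iq_i=K$. Define

$$g(q)=\log\frac{1+K/G}{q+K/G},\qquad\chi_i=q_ig(q_i),\qquad\mathcal E_v=\sum_i\chi_i.$$

On $(0,1]$, the function $qg(q)$ is concave, $0\le g(q)\le\min\{\ell,\log(1/q)\}$, and $|qg'(q)|\le1$. In particular, $0\le\mathcal E_v\le K\ell$ and $\sum_i\chi_i^2\le K$. The binary entropy of $q$ is at most $qg(q)+K/G+q$. Subadditivity of entropy thus gives

$$\mathrm{Ent}(S|\mathbf x_v)\le\mathbb E\,\mathcal E_v+2K.\tag{14}$$

We bound $\mathcal I=\int_{v_0}^1\mathbb E[\mathcal E_v\,\mathrm{tr}\mathbf H]\,dv$ from both sides.

**Upper bound:** Let $\boldsymbol\rho_i$ be the score of $\mathbf x_v$ given $i\in S$. Then

$$\boldsymbol\rho_i=\mathbb E[\boldsymbol\rho_S|\mathbf x_v,i\in S],\qquad\partial\log q_i/\partial\mathbf x^*=\boldsymbol\rho-\boldsymbol\rho_i.$$

Put $r_i=\mathbf d_i^H\boldsymbol\rho_i$ and $b_i=\mathbf d_i^H(\boldsymbol\rho-\boldsymbol\rho_i)$. By Jensen's inequality and (13),

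$$\mathcal R\doteq\int_{v_0}^1\mathbb E\sum_iq_i|r_i|^2dv=o(K\Lambda).$$

By (9), $\mathbb E\sum_iq_i\|\boldsymbol\rho-\boldsymbol\rho_i\|^2$ is the derivative of $\mathbb E\sum_iq_i\log(1/q_i)$, which lies in $[0,K\ell]$. Hence

$$\mathcal B\doteq\int_{v_0}^1\mathbb E\sum_iq_i|b_i|^2dv\le K\ell.$$

Apply (8) to the law of $\mathbf x_v$ given $i\in S$, with $\mathbf F=g(q_i)\mathbf d_i\mathbf d_i^H\boldsymbol\rho$. Multiplying by $\mathbb P(i\in S)$ gives

$$\mathbb E[\chi_i\,\mathbf d_i^H\mathbf H\mathbf d_i]=\mathbb E\big[q_i\big(g(q_i)r_i^*-q_ig'(q_i)b_i^*\big)(r_i+b_i)\big].$$

By the Cauchy–Schwarz inequality,

$$\int_{v_0}^1\mathbb E\sum_i\chi_i\,\mathbf d_i^H\mathbf H\mathbf d_i\,dv\le\big(\ell\sqrt{\mathcal R}+\sqrt{\mathcal B}\big)\big(\sqrt{\mathcal R}+\sqrt{\mathcal B}\big)=o(K\Lambda^2).\tag{15}$$

Since $\mathbf N(\boldsymbol\chi)$ is traceless,

$$\frac{\mathcal E_v\,\mathrm{tr}\mathbf H}M=\sum_i\chi_i\,\mathbf d_i^H\mathbf H\mathbf d_i+\frac{\mathrm{tr}(\mathbf V\mathbf N(\boldsymbol\chi))}v.$$

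Lemma 1, applied to the posterior law of $S$, gives $\|\mathbf N(\boldsymbol\chi)\|_F^2\le K+c\ell^2K=o(K\Lambda^2)$ at every $\mathbf x_v$. By (10), $\int_{v_0}^1\mathbb E\|\mathbf V\|_F\,dv/v\le\sqrt{M\Lambda(\Lambda+1)}$. Together with (15), these estimates yield

$$\mathcal I\le o(MK\Lambda^2).\tag{16}$$

**Lower bound:** Let $\xi=\Delta p/p$. Then $\xi=\mathbb E[\|\mathbf n_v\|^2/v-M\,|\,\mathbf x_v]/v$, so $\mathbb E|\xi|\le\sqrt M/v$. Also,

$$\mathrm{tr}\mathbf H=\|\boldsymbol\rho\|^2-\xi,\qquad(\partial_v+\Delta)\log p=2\xi-\|\boldsymbol\rho\|^2.$$

For $v\ge v_0$, the variables $S$, $\mathbf x_{v_0}$, $\mathbf x_v$ form a Markov chain. Concavity of $qg(q)$ gives $\mathbb E[\mathcal E_{v_0}|\mathbf x_v]\le\mathcal E_v$. As the increment $\mathbf x_v-\mathbf x_{v_0}$ is independent of $\mathbf x_{v_0}$,

$$-\frac d{dv}\mathbb E[\mathcal E_{v_0}\log p_v(\mathbf x_v)]=\mathbb E\big[\mathcal E_{v_0}(\|\boldsymbol\rho\|^2-2\xi)\big]\le\mathbb E[\mathcal E_v\,\mathrm{tr}\mathbf H]+\frac{3K\ell\sqrt M}v.\tag{17}$$

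At the upper endpoint, $p_1\le\pi^{-M}$. At $v=v_0$, let $\bar p$ be the uniform mixture of the densities $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_S)$ over $\mathcal S$. Hadamard's inequality gives

$$\det\boldsymbol\Sigma_S=v_0^{M-K}\det(v_0\mathbf I+\mathbf D_S^H\mathbf D_S)\le2^Kv_0^{M-K}.$$

Bound $\bar p$ from below by its term for the true support. By (4),

$$\log\frac{p_{v_0}(\mathbf x_{v_0})}{p_1(\mathbf x_1)}\ge(M-K)\Big(1-\frac\epsilon2\Big)\Lambda-\log|\mathcal S|-W\ge\frac{\epsilon M\Lambda}2-W,$$

where

$$W=K\log2+\mathbf x_{v_0}^H\boldsymbol\Sigma_S^{-1}\mathbf x_{v_0}+\Big(\log\frac{\bar p(\mathbf x_{v_0})}{p_{v_0}(\mathbf x_{v_0})}\Big)_+\ge0.$$

By (12) and $\mathbb E[\bar p/p_{v_0}]=1$, we have $\mathbb EW=O(M)$. Integrating (17) now gives

$$\frac{\epsilon M\Lambda}2\,\mathbb E\,\mathcal E_{v_0}\le\mathcal I+O\big(K\ell M+K\ell\Lambda\sqrt M\big).$$

By (16), $\mathbb E\,\mathcal E_{v_0}=o(K\Lambda)$, and (14) completes the proof. ∎

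**Lemma 4.** *There is $v\in[1/s,v_0]$ such that $\mathbb E\|\mathbf V-\mathbf Q_S\|_F^2=o(K)$.*

*Proof:* Since $\mathbf Q_S^2\preceq\mathbf Q_S$,

$$\|\mathbf V-\mathbf Q_S\|_F^2\le\big(\|\mathbf V\|_F^2-\mathrm{tr}\mathbf V\big)+\big(\mathrm{tr}\mathbf V-\mathrm{tr}\mathbf Q_S\big)+2v\,\mathrm{tr}(\mathbf Q_S\mathbf H).$$

Take expectations and integrate against $dv/v$ over $[1/s,v_0]$. The first term contributes at most $M$, by (10). By (9), (12) and Lemma 3, the second contributes

$$\Big[\mathbb E\log\det\boldsymbol\Sigma_S-h(\mathbf x_v)\Big]_{1/s}^{v_0}=\Big[\mathrm{Ent}(S|\mathbf x_v)\Big]_{1/s}^{v_0}+o(K\Lambda)=o(K\Lambda).$$

For the third, apply (8) conditionally on $S$ with $\mathbf F=\mathbf Q_S\boldsymbol\rho$:

$$2\,\mathbb E\,\mathrm{tr}(\mathbf Q_S\mathbf H)=2\,\mathbb E\,\boldsymbol\rho_S^H\mathbf Q_S\boldsymbol\rho\le3\,\mathbb E\,\boldsymbol\rho_S^H\mathbf Q_S\boldsymbol\rho_S+\mathbb E\|\boldsymbol\rho-\boldsymbol\rho_S\|^2.$$

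By (9), the last term is the derivative of $\mathrm{Ent}(S|\mathbf x_v)$. So (13) and Lemma 3 bound this contribution by $o(K\Lambda)$. The interval has logarithmic length $\epsilon\Lambda/2$, and the lemma follows. ∎

### C. Proof of the theorem

Partition $\mathbb B$ into finitely many Borel pieces $C$ of positive volume and diameter at most $\sigma/\sqrt K$. Form a graph on the pairs $(S,C)$. Join $(S,C)$ and $(S',C')$ if some $\mathbf a_0\in C$ and $\mathbf a_0'\in C'$ satisfy $\|\mathbf D_S\mathbf a_0-\mathbf D_{S'}\mathbf a_0'\|\le2\sigma$, and

$$\mathrm{tr}\,\mathbf R_S(\mathbf I-\boldsymbol\Pi_{S'})+\mathrm{tr}\,\mathbf R_{S'}(\mathbf I-\boldsymbol\Pi_S)>\tau^2K.\tag{18}$$

For each edge, fix one such pair of echoes and record its midpoint.

Consider the following linear program. Minimize $t$ over nonnegative vertex weights $f$ such that the two endpoint weights of every edge sum to at least $1$, and $\sum_C\mathrm{vol}(C)f(S,C)\le t$ for every $S$. At an optimum, set

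$$\mathcal X_S=\bigcup\{C:f(S,C)\ge1/2\}.$$

These pieces meet every edge, so the implication in Theorem 2 holds. Also, $\mathrm{vol}(\mathcal X_S)\le2t$. If the theorem is false, there is therefore a sequence of instances with $c\to0$ and $2t>s^{-cK}$.

By linear programming duality, there are edge weights $m_e\ge0$ of total mass $t$, and a probability vector $\lambda$ on $\mathcal S$, such that

$$\sum_{e\ni(S,C)}m_e\le\lambda_S\,\mathrm{vol}(C)\quad\text{for all }(S,C).$$

Draw an edge with probability $m_e/t$, and order its endpoints $(S,C)$, $(S',C')$ uniformly at random. Let $\mathbf u$ be its midpoint, and let $\mathbf a$ be uniform in $C$.

Since $\mathbf D_S$ has operator norm at most $\sqrt K$, we have $\|\mathbf u-\mathbf D_S\mathbf a\|\le2\sigma$. The law of $(S,\mathbf a)$ has density at most $1/(2t)<s^{cK}$ with respect to $\lambda\otimes\mathrm{vol}$. By the chain rule, $\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf a|S}\|\mathrm{vol})\le cK\Lambda$. Thus (11) holds, and Lemma 4 applies.

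The pairs $(S,\mathbf x_v)$ and $(S',\mathbf x_v)$ have the same law, and $\mathbf V$ depends only on $\mathbf x_v$. Hence $\mathbb E\|\mathbf Q_S-\mathbf Q_{S'}\|_F^2=o(K)$ at some $v\le v_0=o(1)$. By Lemma 1,

$$\mathrm{tr}\,\mathbf R_S(\mathbf I-\boldsymbol\Pi_{S'})\le\mathrm{tr}\,\mathbf R_S(\mathbf I-\mathbf Q_{S'})\le Kv+\sqrt{3K}\,\|\mathbf Q_S-\mathbf Q_{S'}\|_F.$$

The same holds with $S$ and $S'$ exchanged. So the left side of (18) has expectation $o(K)$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Apply Theorem 2 with $\tau=\delta\epsilon^2/11$. Put $n_0=\lceil4/(\epsilon\tau)\rceil$, and decrease $c$ so that $cn_0^2\le\tau$. Write $K'=KM/(M-K)$. By (4), $1-K/M\ge\epsilon$ and $K'\le K/\epsilon$.

The true support $S$ belongs to $\mathcal C$. Its echo is within $2\sigma$ of a non-exceptional echo on $S_0$, so Theorem 2 gives $|S\setminus T|\le\tau K$. When the loop stops, $|S\setminus U|\le2\tau K$.

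It remains to bound $|U|$. Let $\boldsymbol\Pi\succeq\boldsymbol\Pi_{S_0}$ be a projector of rank $K$. After $n$ rounds, $U$ lies in the union of $n$ members of $\mathcal S$. Lemma 1 with $b=n$ gives

$$|U|\Big(1-\tau-\frac KM\Big)\le\mathrm{tr}\Big[\Big(\boldsymbol\Pi-\frac KM\mathbf I\Big)\mathbf N(\mathbf 1_U)\Big]\le\sqrt{K\Big(1-\frac KM\Big)}\sqrt{|U|+cn^2K}.$$

Divide by $1-K/M$ and use $2\sqrt{xy}\le x+y$. For $n\le n_0$, this gives

$$|U|(1-2\tau/\epsilon)\le K'+\tau K.$$

In particular, $|U|\le4K/\epsilon$. Each round adds more than $\tau K$ cells, so the loop stops before completing $n_0$ rounds. The same inequality then gives $|U|\le K'+9\tau K/\epsilon^2$. After truncation, at most $2\tau K+9\tau K/\epsilon^2\le\delta K$ targets are missed. ∎

## Appendix D: Proof of Theorem 4

Let $S$ be uniform on $\mathcal S$. We first show that

$$\mathbb E\log\det(\mathbf I+s\mathbf R_S)\ge(\min\{K,M\}-o(K))\log s.\tag{19}$$

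The inclusion probabilities satisfy $q_i\le2K/G$ and $\sum_i|q_i-K/G|=o(K)$. Fix $\tau\in(0,1)$. For a projector $\boldsymbol\Pi$ of rank at most $(1-\tau)M$, let $U=\{i:\|\boldsymbol\Pi\mathbf d_i\|^2>1-\tau/2\}$. Lemma 1 with $t_i=q_i\mathbf 1_U(i)$ gives

$$\frac\tau2\sum_{i\in U}q_i\le\mathrm{tr}(\boldsymbol\Pi\mathbf N(\mathbf t))\le K\sqrt{2M/G+o(1)}=o(K).$$

Hence $|U|=o(G)$, uniformly in $\boldsymbol\Pi$.

Draw $K$ cells uniformly without replacement. Each of the first $\min\{K,\lfloor(1-\tau)M\rfloor\}$ columns has, with probability $1-o(1)$, squared distance at least $\tau/2$ from the span of its predecessors. If $n$ columns have this property, expansion in principal minors gives $\det(\mathbf I+s\mathbf R_S)\ge(s\tau/2)^n$. Conditioning on $S\in\mathcal S$ changes $\mathbb En$ by $o(K)$. As $\tau$ is arbitrary, (19) follows.

Now take $\mathbf a$ uniform on $\mathbb B\setminus\mathcal X_S$, and $\mathbf w$ independent and uniform on its ball. Their densities are at most $2e^K$ and $e^M$ times those of $\mathcal{CN}(\mathbf 0,\mathbf I)$ and $\mathcal{CN}(\mathbf 0,\mathbf I/s)$, respectively. Therefore

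$$h(\mathbf y|S)\ge\mathbb E\log\det(\mathbf I/s+\mathbf R_S)-O(K).$$

Also, $\mathbb E\|\mathbf y\|^2\le2K+\sigma^2$, so $h(\mathbf y)\le O(K)$. By (19), the mutual information between $S$ and $\mathbf y$ is at most $((M-K)_++o(K))\log s$.

On the other hand, the list leaves at most $2^{O(K)}\sum_{k\le\delta K}\binom Gk$ possible supports. So this information is at least $(1-\delta)K\log(G/K)-O(K)$. Comparing the two bounds shows that $M>K$ and proves the theorem. ∎

## Appendix E: Proof of Proposition 5

Since $s=M/\sigma^2$, we have $\log s\sim\log K$ and $\log(G/K)\sim(\gamma-1)\log K$. Thus $M^\star\sim\gamma K$, and Theorems 1 and 3 give part 1).

In part 2), a uniformly random support has mean load $O(P/\log^4G)$ in each angular bin and $O(N_TN_R/\log^4G)$ in each Doppler bin. The permitted loads are larger by a factor of order at least $\log G$, and are at least $\log^{27}G$. Chernoff's bound and a union bound show that a fraction $1-o(1)$ of all supports is well-spread. In the angle-only case this holds by definition. Theorems 1 and 4 then require $M\ge(1-\delta-o(1))\gamma K$, which contradicts $M\le(1-\epsilon)\gamma K$. ∎

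## References

[1] C. Rai, H. Singh, and A. Chattopadhyay, "Multi-target range, Doppler and angle estimation in MIMO-FMCW radar with limited measurements," arXiv:2502.01147, 2025.

[2] M. Rossi, A. M. Haimovich, and Y. C. Eldar, "Spatial compressive sensing for MIMO radar," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] M. Hügel, H. Rauhut, and T. Strohmer, "Remote sensing via $\ell_1$-minimization," *Found. Comput. Math.*, vol. 14, 2014.

[4] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[5] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[6] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[7] W. U. Bajwa, R. Calderbank, and S. Jafarpour, "Why Gabor frames? Two fundamental measures of coherence and their role in model selection," arXiv:1006.0719, 2010.

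[8] K. Schnass and P. Vandergheynst, "Average performance analysis for thresholding," *IEEE Signal Process. Lett.*, vol. 14, 2007.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[10] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[11] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," arXiv:1208.5269, 2012.

[13] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[14] J. Bennett, A. Carbery, and T. Tao, "On the multilinear restriction and Kakeya conjectures," *Acta Math.*, vol. 196, 2006.

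[15] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, 2015.

[16] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[17] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[18] M. A. Herman and T. Strohmer, "High-resolution radar via compressed sensing," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[19] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, vol. 334, 2002.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[21] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738, 2010.

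[22] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[23] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[24] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.
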